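# WIRING FOR CONJUNCTIONS: AT LEAST ONE NODE AND AT MOST A FEW

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Valiant's neural implementation of DNF learning calls for a directed net on $n$ nodes, of degree about $n^{1-1/k}$, in which every $k$ nodes have at least one and at most a few common targets. With the random wiring he proposed, "a few" is at least logarithmic in $n$. It is shown that for every fixed $k$ and all large $n$ it can be made constant. The degree can be brought within a factor $1+\varepsilon$ of the minimum possible, with a constant that is polynomial in $1/\varepsilon$. For $k\ge3$, growth at least linear in $1/\varepsilon$ is necessary.

The underlying theorem gives approximate Steiner systems with blocks far larger than Fisher's inequality allows in exact ones. For fixed $k,\delta,\varepsilon$, large $n$, and $\sqrt n\le s\le n^{1-\delta}$, there is a family of $s$-subsets of an $n$-set that covers every $k$-set at least once and a bounded number of times, and all but a fraction $\varepsilon$ of them exactly once. If $s=o(n)$ and $s=n^{1-o(1)}$, no covering has bounded multiplicity.

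## 1. Introduction

A network that learns conjunctions without supervision has to be wired before it is known which conjunctions will occur. Every set of $k$ inputs should reach some common node, or its conjunction cannot be learned at all. No set should reach many, or one conjunction may occupy nodes that are needed for others. Section 5 of Valiant's paper [18] states both requirements, and proposes to meet them by joining each of $n$ nodes to about $n^{1-1/k}$ others at random. Here we ask how well the requirements can be met by any wiring.

Call the largest number of common targets of $k$ nodes the *load*. A random net that serves every $k$-set has load $\Omega(\log n)$. We prove that for fixed $k\ge2$ and all large $n$, every $k$-set can be served

- with degree at most $3n^{1-1/k}$ and load less than $2^{k^2-k+1}$, or
- with degree at most $(1+\varepsilon)n^{1-1/k}$ and load at most $(26/\varepsilon)^{6k^2}$, for any fixed $0<\varepsilon\le1$.

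Degree below $n^{1-1/k}$ is impossible. For $k\ge3$ we show that degree $(1+\varepsilon)n^{1-1/k}$ forces a load of about $1/(k\varepsilon)$ or more when $\varepsilon$ is small. Thus for each fixed $k\ge3$ the best load is bounded as $n$ grows, and lies between two positive powers of $1/\varepsilon$.

Section 2 translates the question into one about set systems. Section 3 proves that a random system of additive polynomials is very unlikely to be degenerate. Section 4 derives the first net from this. Section 5 obtains the second, together with the general theorem for block sizes up to $n^{1-\delta}$. The lower bounds are in Section 6.

Each of the two requirements has its own literature. Giving every $k$-set at least one common target is the covering design problem. The hyperplanes of a finite geometry solve it economically [9], but for $k\ge3$ their load is a power of $n$. Giving every $k$-set at most a few is the Zarankiewicz problem. Degree of order $n^{1-1/k}$ is attained there by norm graphs [1, 13] and by the graphs of Bukh [4], whose load is exponential in $k$. These constructions do not guarantee that a given $k$-set has any common target.

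The two requirements have been met together for small blocks. Building on Rödl [17], Ferber, Hod, Krivelevich and Sudakov [7] covered every $k$-set once or twice with an asymptotically minimal number of blocks of any fixed size. Keevash [12] obtained exact Steiner systems for fixed block size under the divisibility conditions. By Fisher's inequality, a nontrivial Steiner system has blocks of size at most about $\sqrt n$, whereas the net needs blocks of size $n^{1-1/k}$. We shall see that the conclusion of [7] also fails in this range. For $k\ge3$ we know of no earlier construction that achieves load $o(\log n)$ with blocks of this size.

Our construction uses two known ideas. The first is that linearity over a small subfield forces solutions to exist by a dimension count. This underlies linear blocking sets [15]. Small characteristic has likewise been used, in answer to a question of Erdős, to find point sets that meet every line of a plane a positive and bounded number of times [2, 3, 11]. The second is that additive polynomials of bounded degree keep solution spaces small. This is the principle of Gabidulin codes [8], and of the version of the Dvir–Lovett evasive sets [5] given by Guruswami and Wang [10].

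Our results concern the wiring alone. The weight-update rule of [18], and the conditions that it places on the distribution of examples, are not addressed.

## 2. Nets and Covers

Throughout, $k\ge2$ is fixed and asymptotic notation refers to $n\to\infty$. Implied constants may depend on any parameter declared fixed.

**Definition.** A *$k$-cover* of a set of $n$ points is a list of subsets, called *blocks*, such that every $k$-set $T$ of points lies in at least one block. Let $N(T)$ be the number of blocks containing $T$. The maximum of $N(T)$ is the *load* of the cover, and the average of $N(T)$ is its *mean*, written $\lambda$. The cover is *$s$-uniform* if every block has exactly $s$ points.

If there are $b$ blocks, each of size at most $s$, then

$$1\le\lambda\le b\binom sk\Big/\binom nk\le b\,(s/n)^k. \tag{2.1}$$

If $\lambda\le1+\varepsilon$, then all but a fraction $\varepsilon$ of the $k$-sets lie in exactly one block.

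**Definition.** A *$k$-net* is a directed graph on $n$ nodes in which every $k$ nodes have a common out-neighbor. Its load is the largest number of common out-neighbors of $k$ nodes.

The in-neighborhoods of a $k$-net form a $k$-cover with $n$ blocks and the same load. By (2.1), some node has in-degree at least $n^{1-1/k}$.

Conversely, a $k$-cover with at most $n$ blocks gives a $k$-net. Add empty blocks until there are $n$, and assign one block to each node as its in-neighborhood. Suppose that every block has at most $n/2$ points and every point is in at most $n/2$ blocks. Then by Hall's theorem each node can be assigned a block that does not contain it. The nets below may therefore be taken to have no loops.

**Example 2.1.** Let each ordered pair of nodes be an edge independently with probability $\pi$. For $\lfloor n/k\rfloor$ disjoint $k$-sets, the numbers $N(T)$ are independent binomial variables with mean $n\pi^k$. If $n\pi^k\le\frac12\ln n$, each is zero with probability $\Omega(n^{-1/2})$, so with high probability the graph is not a $k$-net. Otherwise, with high probability its load exceeds $\frac13\ln n$.

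**Example 2.2.** The hyperplanes of the $k$-dimensional projective space of order $q$ form a $k$-cover with $n\sim q^k$ points and $n$ blocks of size $(1+o(1))n^{1-1/k}$. For $k=2$ the load is one. For $k\ge3$, a set of $k$ collinear points lies in about $n^{1-2/k}$ blocks.

In Example 2.2 a single unexpected linear dependency multiplies $N(T)$ by about $q$. We shall do the linear algebra over a fixed prime field, where a dependency costs only a constant factor. It will then suffice to bound the number of dependencies.

## 3. Additive Forms

Let $p$ be a prime and let $K$ be a field of order $q$, a power of $p$. The map $a\mapsto a^p$ is an automorphism of $K$, so $a^{p^{-e}}$ is defined. The reduction procedure of this section is the standard one for polynomial matrices [6], carried out in Ore's ring of additive polynomials [16].

**Definition.** A *form* is a polynomial in $y=(y_1,\dots,y_k)$ of the shape

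$$f(y)=\sum_{i=0}^{e}(w_i\cdot y)^{p^i},\qquad w_i\in K^k .$$

The vector $w_i$ is determined by $f$ and is called its coefficient at *level* $i$. If $w_e\ne0$, then $e$ is the *height* of $f$, written $\operatorname{ht}f$, and $w_e$ is its *head*. The set $V_D$ of forms of height at most $D$, with zero included, has $q^{k(D+1)}$ members.

Every form defines an $\mathbb F_p$-linear map $K^k\to K$.

An *operator* is a polynomial $A(z)=\sum_i(a_iz)^{p^i}$ in one variable, with levels, height and head defined in the same way. Operators form a ring under addition and composition. If $A$ has height $d$ and head $a$, and $f$ has height $e$ and head $w$, then $A\circ f$ is a form of height $d+e$ with head $a^{p^{-e}}w$.

**Definition.** The *span* of forms $u_1,\dots,u_r$ is the set of all sums $\sum_jA_j\circ u_j$, where the $A_j$ are operators. The list $u_1,\dots,u_r$ is *reduced* if its members are nonzero and their heads are linearly independent over $K$.

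In a reduced list the highest terms cannot cancel. Hence, if the $A_j$ are not all zero, $\sum_jA_j\circ u_j$ is nonzero and

$$\operatorname{ht}\sum_jA_j\circ u_j=\max_{j:\,A_j\neq0}\ (\operatorname{ht}A_j+\operatorname{ht}u_j). \tag{3.1}$$

**Lemma 3.1.** Any list $f_1,\dots,f_k$ in $V_D$ has the same span as some reduced list of at most $k$ members of $V_D$.

*Proof.* Discard zero forms. Let the remaining $f_j$ have heights $e_j$ and heads $h_j$, and suppose that $\sum c_jh_j=0$ nontrivially. Among the indices with $c_j\ne0$, choose $i$ with $e_i$ largest, and scale so that $c_i=1$. Replace $f_i$ by

$$f_i+\sum_{j\ne i,\ c_j\ne0}\bigl(c_j^{\,p^{e_j}}f_j\bigr)^{p^{e_i-e_j}} .$$

The span is unchanged. The new coefficient at level $e_i$ is $\sum c_jh_j=0$, so the new form is zero or has smaller height. Repeating this process terminates in a reduced list. □

**Definition.** A list of $k$ members of $V_D$ is *regular* if it has the same span as a reduced list of exactly $k$ members of $V_D$. Otherwise it is *singular*.

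**Lemma 3.2.** A regular list has at most $p^{kD}$ common zeros in $K^k$.

*Proof.* The set $Z$ of common zeros depends only on the span. So let the list $u_1,\dots,u_k$ be reduced, with heights $e_j\le D$ and heads $h_j$. The quantities $z_j=h_j\cdot y$ are coordinates on $K^k$, and $u_j$ equals $z_j^{p^{e_j}}$ plus terms of smaller total degree.

On $Z$, therefore, a monomial divisible by some $z_j^{p^{e_j}}$ agrees with a polynomial of smaller total degree. Every function $Z\to K$ is a polynomial, and hence is a combination of the monomials in which each $z_j$ has exponent less than $p^{e_j}$. Thus $|Z|\le\prod_jp^{e_j}\le p^{kD}$. □

The next lemma shows that, with $D$ constant, the probability of being singular can be made smaller than any prescribed power of $1/q$.

**Lemma 3.3.** A list of $k$ independent uniformly random members of $V_D$ is singular with probability at most $(2D+2)^k\,q^{-(kD+1)}$.

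*Proof.* Fix $0\le r<k$ and heights $0\le e_1\le\dots\le e_r\le D$. Let $S$ be the set of lists in $V_D^k$ that have the same span as some reduced list with these heights. By Lemma 3.1, every singular list belongs to such a set. We bound $|S|$ by double counting.

A *description* of $(f_1,\dots,f_k)\in S$ consists of a reduced list $u_1,\dots,u_r$ with the given heights, and operators $A_{ij}$, each zero or of height at most $D-e_j$, such that $f_i=\sum_jA_{ij}\circ u_j$. A description determines the list that it describes. The total number of descriptions is at most

$$\prod_{j=1}^r q^{k(e_j+1)}\,q^{k(D-e_j+1)}=q^{kr(D+2)} .$$

Now fix a member of $S$. By (3.1), every reduced list with the given heights and the right span extends to a description of it. Let $u$ be one such list, with heads $h_j$. Consider the $r\times r$ matrices $G$ of operators such that

(i) $G_{ij}=0$ if $e_j>e_i$, and otherwise $G_{ij}$ is zero or has height at most $e_i-e_j$;

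(ii) for each $e$, the matrix of scalars $(G_{ij}:e_i=e_j=e)$ is invertible.

Put $u'_i=\sum_jG_{ij}\circ u_j$. The matrix $G$ is block triangular with invertible diagonal blocks. It is therefore invertible over the ring of operators, and $u'$ has the same span as $u$.

Let $g_{ij}$ be the coefficient of $G_{ij}$ at level $e_i-e_j$, or zero if $e_j>e_i$. The form $u'_i$ has no terms above level $e_i$, and its coefficient at that level is $\sum_jg_{ij}^{p^{-e_j}}h_j$. The matrix $(g_{ij}^{p^{-e_j}})$ is again block triangular. Each of its diagonal blocks is the image of an invertible matrix under a field automorphism. Hence $u'$ is reduced and has the given heights. By (3.1), different matrices $G$ give different lists $u'$.

The number of matrices satisfying (i) is $q^E$, where

$$E=\sum_{i,j}\max(0,e_i-e_j+1)\ge r^2 .$$

Indeed, each diagonal position contributes one, and each pair of opposite positions contributes at least two. At least a fraction $2^{-r}$ of these matrices satisfy (ii). So every member of $S$ has at least $2^{-r}q^{r^2}$ descriptions, and

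$$|S|\le2^r\,q^{kr(D+2)-r^2}.$$

The exponent of $q$ increases with $r$ for $r<k$, and at $r=k-1$ it equals $k^2(D+1)-(kD+1)$. There are at most $(D+1)^r$ choices of heights, and $\sum_{r<k}(2D+2)^r\le(2D+2)^k$. Dividing by $|V_D^k|=q^{k^2(D+1)}$ gives the result. □

## 4. Wiring with Bounded Load

Let $Y=K^k\times\mathbb F_p$, regarded as a vector space over $\mathbb F_p$. All dimensions in this section and the next are over the prime field. A *line* is a one-dimensional subspace, so a subspace $H$ contains $(|H|-1)/(p-1)$ lines.

**Definition.** A *label* is a pair $(f,c)\in V_D\times K$. It defines the linear map $L:Y\to K$ given by $L(y,t)=f(y)+tc$.

We give each point $x$ a label $L_x$, and take one block for each line $\ell$ of $Y$, namely

$$B_\ell=\{x:\ \ell\subseteq\ker L_x\}.$$

Then $N(T)$ is the number of lines in $\bigcap_{x\in T}\ker L_x$.

**Lemma 4.1.**

(a) The kernels of any $k$ labels intersect in a subspace of dimension at least $1$. If their forms make a regular list, the dimension is at most $kD+1$.

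(b) If $L$ is a uniformly random label and $v\in Y$ is nonzero, then $L(v)$ is uniform in $K$. In particular, a given line lies in $\ker L$ with probability $1/q$.

(c) A uniformly random label fails to map $Y$ onto $K$ with probability at most $1/q$.

*Proof.* (a) Together the $k$ labels give a linear map from $Y$, of size $pq^k$, to $K^k$, of size $q^k$. Its kernel is therefore nonzero. In the regular case, Lemma 3.2 shows that the part of the kernel with $t=0$ has dimension at most $kD$.

(b) The value $L(y,t)$ is $w_0\cdot y+tc$ plus terms independent of $(w_0,c)$.

(c) The kernel always has at least $pq^{k-1}$ elements, and it has at least twice that many if $L$ is not onto. By (b), its expected size is less than $pq^{k-1}+1$. So the probability in question is less than $1/(pq^{k-1})$. □

**Theorem 4.1.** For fixed $k\ge2$ and all large $n$, there is a $k$-net on $n$ nodes with all in-degrees and out-degrees at most $3n^{1-1/k}$, and with load less than $2^{k^2-k+1}$.

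*Proof.* Take $p=2$ and $D=k-1$. Let $q$ be the largest power of two with $2q^k\le n$, so that $n/q<2^{3/2}n^{1-1/k}$. The construction is as follows.

```
begin  give each of ⌈1.01n⌉ points an independent random label;
       delete every point whose label is not onto;
       delete one point from each k-set whose forms are singular;
       keep n of the remaining points;
       output the block of each line of Y
end
```

By Lemmas 3.3 and 4.1(c), the expected number of deletions is

$$O\bigl(n/q+n^kq^{-k(k-1)-1}\bigr)=O(n/q).$$

So with high probability at least $n$ points remain.

Before the deletions, each block size is binomial with mean less than $2.9\,n^{1-1/k}$. There are $2q^k-1\le n$ blocks. By the Chernoff bound, with high probability none has more than $3n^{1-1/k}$ points.

Each remaining point lies in exactly $2q^{k-1}-1\le2n^{1-1/k}$ blocks. By Lemma 4.1(a), each remaining $k$-set lies in at least one block and in at most $2^{k(k-1)+1}-1$. □

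Randomness can be avoided at the cost of larger constants. The following example adapts the distinct-degree device of [5, 10].

**Example 4.1.** Let $q>k^2$ be a power of $p=2$, and put $D=k(k-1)$. The points are the $n=q^k$ elements of the extension $K'$ of $K$ of degree $k$. Let $z(x)=(z_0(x),\dots,z_D(x))$ consist of $1$, followed by the coordinates of $x,x^2,\dots,x^{k-1}$ in a fixed basis of $K'$ over $K$. Choose distinct $\alpha_0,\dots,\alpha_D\in K$ and put $a_e=(1,\alpha_e,\dots,\alpha_e^{k-1})$. Give $x$ the label

$$f_x(y)=\sum_{e=0}^Dz_e(x)\,(a_e\cdot y)^{2^e},\qquad c_x=1 .$$

Any $k$ of the vectors $z(x)$ are independent over $K$, by Vandermonde's determinant over $K'$. Gaussian elimination turns them into $k$ vectors whose last nonzero entries are in distinct positions. The corresponding forms have as heads nonzero multiples of $k$ distinct vectors $a_e$, and so make a reduced list. Thus every $k$-set has regular forms, and the $2n-1$ blocks make a $k$-cover of load less than $2^{k^3}$.

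For fixed $(y,t)\ne0$, the value $L_x(y,t)$ is a polynomial of degree less than $k$ in the coordinates of $x$. If $y=0$, it is the constant $1$. Otherwise $a_e\cdot y\ne0$ for some $e\ge1$. Then for some $1\le j<k$ its homogeneous part of degree $j$ is $\varphi(x^j)$, where $\varphi$ is a nonzero $K$-linear functional on $K'$. This part is nonzero, since $K'$ contains at least $(q^k-1)/j>q^{k-1}$ distinct $j$th powers. By the Schwartz–Zippel bound, every block has at most $(k-1)n^{1-1/k}$ points.

## 5. Nearly Minimal Covers

The space $Y$ has about $\frac p{p-1}q^k$ lines, while (2.1) requires $q^k$ blocks of density $1/q$. A large fixed $p$ therefore wastes little. The powers of one prime are too sparse to match every block size, so we shall use two primes at once.

**Theorem 5.1.** Fix $k\ge2$, $0<\delta\le\frac12$ and $0<\varepsilon\le1$. Let $n$ be sufficiently large, and let $s$ be any integer with $\sqrt n\le s\le2n^{1-\delta}$. Then there is a $k$-cover of $n$ points with at most $(1+\varepsilon)(n/s)^k$ blocks and load at most $(26/\varepsilon)^{6k/\delta}$. It can be chosen to satisfy either one of the following:

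(a) every block has at most $s$ points, and every point lies in at most $(1+\varepsilon)(n/s)^{k-1}$ blocks;

(b) every block has exactly $s$ points.

In either case, all but a fraction $\varepsilon$ of the $k$-sets lie in exactly one block.

*Proof.* The last assertion follows from the others by (2.1).

Let $P=\lceil8/\varepsilon\rceil\le9/\varepsilon$, and choose primes $P<p_1\le2P<p_2\le4P$. Then

$$\frac{p_i}{p_i-1}\le1+\frac\varepsilon8,\qquad p_1\le\frac{26}\varepsilon,\qquad p_1p_2\le\Bigl(\frac{26}\varepsilon\Bigr)^2 .$$

Fix $\eta>0$ with $(1+\eta)^{2k}\le1+\varepsilon/8$, and put $Q=(1+\eta)n/s\ge n^\delta/2$.

Since $\ln p_1/\ln p_2$ is irrational, there is a constant $J$ such that any $J$ consecutive multiples of $\ln p_1$, taken modulo $\ln p_2$, meet every arc of length $\ln(1+\eta)$. Apply this to the first $J$ multiples that exceed $\frac12\ln Q$. We obtain powers $q_1$ of $p_1$ and $q_2$ of $p_2$, both $\Theta(\sqrt Q)$, whose product $q=q_1q_2$ satisfies

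$$(1+\eta)\,n/s\le q\le(1+\eta)^2\,n/s. \tag{5.1}$$

Put $D=\lceil2/\delta\rceil$. Let $Y_1$ and $Y_2$ be the spaces of Section 4 for the fields of orders $q_1$ and $q_2$. Each point $x$ receives an independent random label $L_{x,i}$ on each $Y_i$. Write $H_{x,i}=\ker L_{x,i}$. For each pair of lines $\ell_1\subseteq Y_1$, $\ell_2\subseteq Y_2$, take the block

$$\{x:\ \ell_1\subseteq H_{x,1}\text{ and }\ell_2\subseteq H_{x,2}\}.$$

The number of blocks is at most

$$(1+\varepsilon/8)^2q^k\le(1+\varepsilon/8)^3(n/s)^k\le(1+\varepsilon)(n/s)^k .$$

The number of blocks containing a set $T$ is the product, over $i=1,2$, of the number of lines in $\bigcap_{x\in T}H_{x,i}$.

We have $q_i^{kD}=\Omega(n^k)$. So if $O(n)$ points are labelled, Lemma 3.3 shows that with high probability no $k$-set has singular forms over either field. A space of dimension $d+1$ over $\mathbb F_p$ has fewer than $2p^d$ lines. Lemma 4.1(a) then gives, for every $k$-set $T$,

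$$1\le N(T)\le4(p_1p_2)^{kD}. \tag{5.2}$$

(a) Label $\lceil(1+\eta/2)n\rceil$ points. By (5.1), each block size is binomial with mean at most $(1-\Omega(1))s$. There are at most $2n^k$ blocks and $s\ge\sqrt n$, so with high probability all have size at most $s$. By Lemma 4.1(c), with high probability at least $n$ points have both labels onto. Keep $n$ of these. Each lies in

$$\prod_{i=1}^2\frac{p_iq_i^{k-1}-1}{p_i-1}\le(1+\varepsilon)(n/s)^{k-1}$$

blocks.

(b) Label exactly $n$ points. We enlarge the blocks in two stages.

First, independently with probability $\rho$ for each $x$, replace $H_{x,1}$ by the larger subspace $L_{x,1}^{-1}(\mathbb F_{p_1})$. By Lemma 4.1(b), a point now lies in a given block with probability $(1+\rho(p_1-1))/q$. By (5.1), for large $n$ we can choose $\rho\in[0,1]$ so that the expected block size is exactly $s-s^{2/3}$. By the Chernoff bound, with high probability all block sizes lie in $[s-2s^{2/3},s]$.

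Fix an outcome with this property and with no singular $k$-set. For a $k$-set $T$, the labels map the enlarged intersection $\bigcap_{x\in T}H_{x,1}$ into $\mathbb F_{p_1}^k$, and the kernel is the original intersection. Hence its dimension has grown by at most $k$, and

$$1\le N(T)\le4p_1^k(p_1p_2)^{kD}.$$

Moreover, a set of $j<k$ points lies in $O(q^{k-j})$ blocks. To see this, extend it to a $k$-set. Each added point divides the size of the intersection in $Y_i$ by at most $q_i$, and the final intersection has bounded size.

Second, fill each block $B$ up to size $s$ with a uniformly random set of $s-|B|$ points from outside it, independently for different blocks. Any $i$ specified outside points are all added to $B$ with probability at most $(4s^{2/3}/n)^i$. Since $q=O(n/s)$, the expected number of blocks that newly contain a given $k$-set is at most

$$\sum_{j<k}\binom kj\,O(q^{k-j})\,\bigl(4s^{2/3}/n\bigr)^{k-j}=O(s^{-1/3})=O(n^{-1/6}).$$

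A sum of independent indicators with expectation $\mu$ is at least $r$ with probability at most $\mu^r$. So a given $k$-set gains more than $6k$ blocks with probability $O(n^{-k-1/6})$, and with high probability no $k$-set does.

In both cases, using (5.2) for (a), the load is at most $4(26/\varepsilon)^{2kD+k}+6k$. Finally, $2kD+k\le4k/\delta+3k\le6k/\delta-k$ and $26^k\ge4+6k$. This gives the stated bound. □

**Theorem 5.2.** For fixed $k\ge2$ and $0<\varepsilon\le1$, and all large $n$, there is a $k$-net on $n$ nodes with all in-degrees and out-degrees at most $(1+\varepsilon)n^{1-1/k}$, and with load at most $(26/\varepsilon)^{6k^2}$. All but a fraction $\varepsilon$ of its $k$-sets have exactly one common out-neighbor.

*Proof.* Apply Theorem 5.1(a) with $\delta=1/k$ and $s=\lfloor(1+\varepsilon)n^{1-1/k}\rfloor$. For large $n$ we have $(1+\varepsilon)(n/s)^k\le n$, and hence also $(1+\varepsilon)(n/s)^{k-1}\le s$. □

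In the scheme of [18], a monomial can be acquired only at a common out-neighbor of its inputs. In this net every monomial on $k$ inputs has such a node, most have exactly one, and none has more than a constant number.

## 6. A Few Cannot Be Too Few

Theorem 5.1 has two limitations: the load grows as $\varepsilon\to0$, and it grows as $\delta\to0$. Both are necessary. The reason is that, when blocks are large, the first few factorial moments of $N$ are asymptotically at least those of a Poisson variable with the same mean. The proof is a weighted form of the convexity count of Kővári, Sós and Turán [14], and requires no regularity.

**Lemma 6.1.** Consider a $k$-cover with mean $\lambda$ and with $b$ blocks, each of size at most $s$. Let $r\ge2$, and suppose that

$$\theta=\frac{r^2s}n+\frac{k\,b^{r/k}}n<1 .$$

Then for a uniformly random $k$-set,

$$\mathbb E\,[N(N-1)\cdots(N-r+1)]\ge(1-\theta)^k\lambda^r .$$

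*Proof.* Put $\beta=s/n$, $a_B=|B|/n$ and $\mu=\sum_Ba_B^k$, so that $\mu\ge\lambda\ge1$. For a point $x$, let $w(x)=\sum_{B\ni x}a_B^{k-1}$. The average of $w$ is $\mu$.

Let $I$ range over the ordered $r$-tuples $(B_1,\dots,B_r)$ of distinct entries of the list of blocks. Write $a_I=\prod_ia_{B_i}$ and $t_I=|\bigcap_iB_i|/n$. When distinct blocks through $x$ are chosen one at a time, those still available always have total weight at least $w(x)-r\beta$. By Jensen's inequality,

$$\sum_Ia_I^{k-1}t_I\ \ge\ \mathbb E_x\,(w(x)-r\beta)_+^r\ \ge\ (\mu-r\beta)^r\ \ge\ (1-r^2\beta)\mu^r .$$

Since $\sum_Ia_I^k\le\mu^r$, Hölder's inequality gives

$$\Bigl(\sum_It_I^k\Bigr)^{1/k}\ge(1-r^2\beta)\,\mu^{r/k}\ge(1-r^2\beta)\,\lambda^{r/k}.$$

The required expectation equals $\sum_I\binom{nt_I}k\big/\binom nk$, which is at least $\sum_I(t_I-k/n)_+^k$. There are at most $b^r$ tuples. By Minkowski's inequality, the $k$th root of the last sum is at least

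$$(1-r^2\beta)\lambda^{r/k}-k\,b^{r/k}/n\ \ge\ (1-\theta)\lambda^{r/k}.$$

This proves the lemma. □

Let $C$ denote the load. Whenever the lemma applies, $C\ge r$. When it applies with $r=2$, the inequality $N(N-1)\le C(N-1)$, valid since $N\ge1$, shows that $\lambda>1$ and

$$C\ \ge\ (1-\theta)^k\frac{\lambda^2}{\lambda-1}\ =\ (1-\theta)^k\Bigl(\frac1{\lambda-1}+2+(\lambda-1)\Bigr). \tag{6.1}$$

The last bracket is at least $4$.

**Theorem 6.1.** Fix $k\ge2$, $r\ge2$ and $0<\varepsilon\le1$, and let $s=s(n)=o(n)$. The following hold for all large $n$.

(a) If $s/n^{1-1/r}\to\infty$, every $s$-uniform $k$-cover has load at least $r$.

(b) If $s/\sqrt n\to\infty$, every $s$-uniform $k$-cover has load at least $4$. If its mean is at most $1+\varepsilon$, its load exceeds $1/\varepsilon$.

(c) If $k\ge3$, every $k$-net with in-degrees at most $s$ has load at least $\max(4,k-1)$. If its in-degrees are at most $(1+\varepsilon)n^{1-1/k}$, its load exceeds $1/((1+\varepsilon)^k-1)$.

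*Proof.* In (a) and (b) we may assume that $\lambda\le\max(r,4)$, since $C\ge\lambda$. Then $b=\lambda\binom nk/\binom sk=O((n/s)^k)$. So in (a), Lemma 6.1 applies with $\theta=o(1)$. In (b) it applies with $r=2$ and $\theta=o(1)$. Both assertions then follow from (6.1), the first because $C$ is an integer.

In (c) we have $b=n$, so $\theta=o(1)$ both for $r=2$ and for $r=k-1$. This gives $C\ge4$ and $C\ge k-1$. Under the stated degree bound, (2.1) gives $\lambda\le(1+\varepsilon)^k$, and (6.1) gives the last assertion. □

Theorems 5.1(b) and 6.1(a) together determine when bounded load is possible. For fixed $k\ge2$ and $\sqrt n\le s(n)=o(n)$, there are $s$-uniform $k$-covers of bounded load for all large $n$ if and only if $s\le n^{1-\Omega(1)}$.

We have not determined the best constants. At degree $3n^{1-1/k}$, with $k\ge3$, the least load lies between $\max(4,k-1)$ and $2^{k^2-k+1}$. At degree $(1+\varepsilon)n^{1-1/k}$, the exponent of $1/\varepsilon$ lies between $1$ and $6k^2$.
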